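# Pareto-Optimal Bargains in Fine-Tuning Games: Short Proofs for Unimodal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fine-tuning game of Laufer, Kleinberg and Heidari, a generalist and one or more domain specialists agree on a revenue share and then invest in a technology. The main theorem about this game describes the Pareto-optimal agreements when there is a single share and utilities are strictly unimodal in it. We prove its two-player and multi-specialist forms together, without enumerating regimes, by adapting a classical argument on single-peaked preferences. We then simplify the analytic step needed to apply it. For linear revenue and power costs with exponents at least 2, each utility is strictly concave in the *square* of the player's own share. One first derivative shows this, and it also shows that the equal split is Pareto-optimal when disagreement pays zero. The proofs are self-contained, and we identify the ties at which the original statements need adjustment.

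## 1 Introduction

A pretrained AI model usually earns money only after another firm has adapted it to a particular use. The way the two firms divide revenue determines how much each invests, so a firm can lose by taking too large a share. Laufer, Kleinberg and Heidari (2023), henceforth LKH, model this situation as a *fine-tuning game* and ask which divisions are efficient.

Their main theorem characterizes the Pareto-optimal agreements when utilities are strictly unimodal in a single revenue share. It appears as LKH Theorem 2.1 for one specialist and LKH Theorem 4.1 for several. LKH Proposition 3.1 verifies its hypothesis for polynomial costs with exponents at least 2. This paper proves all three from the definitions, using two observations.

The first is that **one player decides whether the share can be raised without hurting anyone**. Among the players with something to lose, it is the one whose favorite share is lowest. This replaces a classification of $3^{n+1}$ regimes for $n$ specialists, and makes a separate two-player proof unnecessary.

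The second is that, for these polynomial costs, **marginal utility divided by the player's own share is decreasing term by term**. This replaces an auxiliary lemma and a sign analysis of third derivatives.

There is a limit to the simplification. For two players, the passage from unimodality to the interval between the peaks is a classical argument of a few lines, and we do not claim to have shortened that step. What becomes simpler is the theorem for general $n$ and the verification of its hypothesis. For completeness, we also give a brief proof of LKH's classification of specialists (their Theorem 4.2), under a nonzero-derivative assumption that cannot simply be dropped.

### 1.1 Related Work

**Fine-tuning games.** The model, the characterizations and the equilibrium formulas are due to LKH. Our derivation of the equilibrium is their backward induction. Their informal discussion of Theorem 2.1 also suggests moving to the nearest peak. Later papers extend the game to safety regulation (Laufer et al., 2025) and openness regulation (Qiu et al., 2025).

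**Single-peaked preferences.** Strictly unimodal utilities represent the single-peaked preferences of Black (1948) and Moulin (1980). It is standard that the efficient alternatives are then those between the extreme peaks, and our first observation adapts the usual proof. De, Panda and Pramanik (2026) record the same description when completely indifferent agents are added. As they report, Cantala (2004) studies preferences that are single-peaked on an acceptable interval and flat outside it. These are the preferences of a specialist who may abstain. We have not consulted Cantala's paper and claim no priority for the efficiency criterion on that domain.

**Concavity after a change of variable.** Proving unimodality by reparametrizing a function to make it concave is a familiar technique (see Avriel et al., 1988). We know of no earlier use of the squared share in this game.

## 2 The Model and Its Pareto Set

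This section recalls the game with a single bargaining parameter and states the main theorem.

**Players and moves.** A generalist $G$ and specialists $D_1,\dots,D_n$ agree on a share $\delta\in[0,1]$. Next $G$ chooses a performance level $\alpha_0\ge0$, and then each $D_i$ chooses $\alpha_i\ge\alpha_0$. With revenues $r_i$ and costs $\phi_i$, the utilities are
$$
U_G=\delta\sum_{i=1}^n r_i(\alpha_i)-\phi_0(\alpha_0),\qquad
U_{D_i}=(1-\delta)r_i(\alpha_i)-\phi_i(\alpha_i;\alpha_0).
$$
We write $U_P(\delta)$ for the equilibrium utility of player $P$ under agreement $\delta$. Subtracting constants, we take all disagreement payoffs to be $0$.

**Vetoes and abstention.** A *veto player* can force disagreement. In the two-player game both players have a veto. In the multi-specialist game only $G$ does, and a specialist whose utility would be negative abstains. The *payoff* at $\delta$ is therefore $U_P(\delta)$ for a veto player and $\max\{U_P(\delta),0\}$ for any other player. Any effect of abstention on revenue is included in the function $U_G$. An agreement is *feasible* if every veto player has positive utility.

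### 2.1 Pareto-Optimal Bargains

**Definition 2.1 (Pareto optimality).** The outcomes are the feasible agreements and disagreement. One outcome *dominates* another if it pays every player at least as much and some player more. An outcome is *Pareto-optimal* if no outcome dominates it.

**Definition 2.2 (Strict unimodality).** $U_P$ is *strictly unimodal* with *peak* $m_P\in[0,1]$ if it is strictly increasing on $[0,m_P]$ and strictly decreasing on $[m_P,1]$. Continuity is not assumed. LKH call $m_P$ the powerful-$P$ solution.

**Definition 2.3 (Stakeholders).** A player is a *stakeholder* at $\delta$ if it has a veto or its utility at $\delta$ is positive. Let $a(\delta)$ and $b(\delta)$ be the smallest and largest peaks among the stakeholders at $\delta$.

### 2.2 The Pareto Set for Unimodal Utilities

**Theorem 2.1.** *In either game, suppose that all utilities are strictly unimodal in $\delta$.*

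1. *A feasible agreement $\delta$ is Pareto-optimal if and only if $a(\delta)\le\delta\le b(\delta)$.*
2. *Disagreement is Pareto-optimal if and only if no feasible agreement is Pareto-optimal.*

The proof is in Appendix A. The option to abstain adds no cases to it: a player without a stake cannot be hurt, and a stakeholder cannot avoid a loss by abstaining. The two forms given by LKH follow by unpacking the definitions.

**Corollary 2.1 (LKH Theorem 2.1).** *In the two-player game with strictly unimodal utilities, the Pareto-optimal agreements form the interval of points between $m_D$ and $m_G$ at which both utilities are positive. If this interval is empty, disagreement is Pareto-optimal.*

**Corollary 2.2 (LKH Theorem 4.1).** *In the multi-specialist game with strictly unimodal utilities, the Pareto-optimal agreements are those remaining after we remove every $\delta$ such that:*

- *$\delta$ is infeasible; or*
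- *immediately to the right of $\delta$, $U_G$ is increasing and no $U_{D_i}$ with $U_{D_i}(\delta)>0$ is decreasing; or*
- *immediately to the left of $\delta$, $U_G$ is decreasing and no $U_{D_i}$ with $U_{D_i}(\delta)>0$ is increasing.*

*Disagreement is Pareto-optimal exactly when nothing remains.*

**Ties with disagreement.** LKH require positive utilities in their Theorem 2.1, but discard only negative $U_G$ in their Theorem 4.1. Our proof covers both conventions. If feasibility requires only nonnegative utilities, part 1 and its proof are unchanged. Part 2 then has exactly one exception: when feasible agreements exist and all of them pay everyone $0$, they and disagreement are all Pareto-optimal.

Under this second convention, the two slope tests must also be applied where $U_G(\delta)=0$, a case that LKH's wording omits. Appendix A.3 gives an example.

## 3 Analysis for Polynomial Costs

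We now verify the hypothesis of Theorem 2.1 for the family studied by LKH. Let disagreement pay $0$, and let
$$
r_i(\alpha_i)=\alpha_i,\qquad \phi_0(\alpha_0)=c_0\alpha_0^{k_0},\qquad \phi_i(\alpha_i;\alpha_0)=c_i(\alpha_i-\alpha_0)^{k_i}, \tag{1}
$$
with all $c_j>0$. The exponents are real and may differ between players.

**Proposition 3.1.** *Assume (1), with any $n\ge1$ and all $k_j\ge2$. Then every utility is strictly unimodal in $\delta$, and $m_{D_i}<\frac12<m_G$ for every $i$.*

The proof is in Appendix B. If $f(x)$ is a player's utility as a function of its own share $x$, we check that $f'(x)/x$ is strictly decreasing. Equivalently, $f$ is strictly concave in $x^2$. LKH state unimodality for $n=1$, and for general $n$ with quadratic costs.

**Corollary 3.1.** *Under the same assumptions, the Pareto-optimal agreements are the feasible points of $[\min_i m_{D_i},\,m_G]$. They include an open interval around $\frac12$ on which every player invests a positive amount and earns positive utility.*

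**Smaller exponents.** LKH report numerical evidence that unimodality can fail for exponents below 2. The same derivative proves this. If $n=1$, both exponents exceed 1 and at least one is below 2, then some choice of $c_0,c_1$ makes a utility non-unimodal (Appendix B.3).

## 4 Domain Specialists' Strategies

Fix $\alpha_0$ and a specialist's agreement $\delta_i<1$, and put
$$
u(\alpha)=(1-\delta_i)r_i(\alpha)-\phi_i(\alpha;\alpha_0),\qquad \alpha\ge\alpha_0 .
$$
The specialist may *contribute* ($\alpha>\alpha_0$), *free-ride* ($\alpha=\alpha_0$) or *abstain* (payoff $0$). LKH's conditions on fixed costs and on marginal investment are $u(\alpha_0)>0$ and $u'(\alpha_0)>0$, respectively.

**Theorem 4.1 (LKH Theorem 4.2).** *Suppose that $u$ is nondecreasing and then nonincreasing, with either stretch possibly absent, and that its right derivative $u'(\alpha_0)$ exists and is nonzero. Then the following kind of strategy is best.*

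| | $u'(\alpha_0)>0$ | $u'(\alpha_0)<0$ |
|---|---|---|
| $u(\alpha_0)>0$ | Contribute | Free-ride |
| $u(\alpha_0)\le0$ | Contribute if $u$ is positive somewhere; otherwise abstain | Abstain |

Abstaining may tie with another strategy that pays $0$. LKH's table places $u'(\alpha_0)=0$ in the right-hand column, although their proof treats only strict inequalities. Appendix C proves the theorem and shows that the table can fail in that case.

## 5 Discussion

The two treatments compare as follows.

| Result in LKH | Original proof | Proof here |
|---|---|---|
| Theorem 4.1 | $3^{n+1}$ regimes, sorted into five classes and counted | One comparison with the lowest stakeholder peak, and its mirror image |
| Theorem 2.1 | A separate analysis of three intervals | The case in which both players have a veto |
| Proposition 3.1 | A lemma on concave derivatives, then third derivatives | One first derivative, divided by the share |

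### 5.1 Conclusion

With a single share and strictly unimodal utilities, the efficiency of a feasible agreement depends only on the stakeholders' peaks. For the costs in (1) with exponents at least 2, the specialists' peaks lie below one half and the generalist's lies above it. Both arguments are one-dimensional, and we make no claim about the Pareto set when each specialist negotiates a separate share.

## A Section 2 Materials

### A.1 The Pareto set

*Proof of Theorem 2.1.* **Part 1.** Fix a feasible $\delta$ and write $a=a(\delta)$. We claim that some $y>\delta$ dominates $\delta$ if and only if $\delta<a$.

- If $\delta<a$, take $y=a$. Every stakeholder moves toward its peak and gains, so $y$ is feasible. Every other player had payoff $0$ and cannot get less.
- If $\delta\ge a$, a stakeholder $P$ with peak $a$ loses at every $y>\delta$. Indeed $U_P(y)<U_P(\delta)$, and abstaining, if $P$ has that option, pays $0<U_P(\delta)$.

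By reflection, some $y<\delta$ dominates $\delta$ if and only if $\delta>b(\delta)$. Disagreement cannot dominate $\delta$, since no payoff at $\delta$ is negative.

**Part 2.** If no agreement is feasible, disagreement is the only outcome. Otherwise, take a feasible $\delta$. It dominates disagreement. In the closed interval spanned by the veto players' peaks, let $y$ be the point nearest to $\delta$. Then $y$ lies between $\delta$ and each of those peaks, so it is feasible, and it is Pareto-optimal by part 1. ∎

### A.2 The two original forms

*Proof of Corollary 2.1.* Both players are always stakeholders, so $a(\delta)$ and $b(\delta)$ are the two peaks. Each utility is monotone between the peaks, so the points there at which both are positive form an interval. The last assertion follows from part 2. ∎

*Proof of Corollary 2.2.* Immediately to the right of a point $\delta<1$, the function $U_P$ is increasing if $\delta<m_P$ and decreasing otherwise. The second exclusion therefore says exactly that $\delta<a(\delta)$. Likewise, the third says that $\delta>b(\delta)$. Now apply Theorem 2.1. ∎

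### A.3 Ties

Suppose feasibility requires only nonnegative utilities. The only step of A.1 that is affected is "it dominates disagreement." That step holds whenever the feasible $\delta$ can be chosen to pay someone a positive amount. If it cannot, all outcomes pay everyone $0$ and all are Pareto-optimal.

To see that the slope tests are needed where $U_G=0$, take (1) with $n=2$, all $c_j=1$ and all $k_j=2$. Equation (2) below gives
$$
U_G=\delta,\qquad U_{D_i}=\delta(1-\delta)+\tfrac14(1-\delta)^2 .
$$
Since $U_G(0)$ is neither positive nor negative, none of LKH's three exclusions literally applies at $\delta=0$. Yet its payoffs $(0,\frac14,\frac14)$ are dominated by the payoffs $(\frac12,\frac5{16},\frac5{16})$ at $\delta=\frac12$.

## B Section 3 Materials

### B.1 Utilities are strictly unimodal

*Proof of Proposition 3.1.* For $s\ge0$, the strictly concave function $sz-c_jz^{k_j}$ of $z\ge0$ is maximized at
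$$
e_j(s)=\left(\frac{s}{k_jc_j}\right)^{1/(k_j-1)},
$$
where its value is $(1-1/k_j)\,s\,e_j(s)$. So $D_i$ adds $e_i(1-\delta)$ to the performance whatever $\alpha_0$ is, and its utility is never negative. Consequently $G$ chooses $\alpha_0=e_0(n\delta)$, and
$$
\begin{aligned}
U_G&=\left(1-\tfrac1{k_0}\right)n\delta\,e_0(n\delta)+\delta\sum_i e_i(1-\delta),\\
U_{D_i}&=\left(1-\tfrac1{k_i}\right)(1-\delta)\,e_i(1-\delta)+(1-\delta)\,e_0(n\delta).
\end{aligned}\tag{2}
$$
Let $x$ be the player's own share: $\delta$ for $G$, and $1-\delta$ for $D_i$. Each utility has the form
$$
f(x)=Ax^{1+p}+\sum_j B_j\,x(1-x)^{q_j},
$$
with a nonempty sum and $A,B_j>0$. The exponents $p,q_j$ lie in $(0,1]$ because all $k_j\ge2$. For $0<x<1$,
$$
\frac{f'(x)}{x}=\frac{(1+p)A}{x^{1-p}}+\sum_jB_j\left(\frac{(1-x)^{q_j}}{x}-\frac{q_j}{(1-x)^{1-q_j}}\right).\tag{3}
$$
Every term, taken with its sign, is nonincreasing, and $(1-x)^{q_j}/x$ is strictly decreasing. At $x=\frac12$ the $j$th bracket equals $2^{1-q_j}(1-q_j)\ge0$, so (3) is positive there. Hence there is $m\in(\frac12,1]$ with $f'>0$ on $(0,m)$ and $f'<0$ on $(m,1)$. Since $f$ is continuous on $[0,1]$, it is strictly unimodal with peak $m$. Returning from $x$ to $\delta$ gives the proposition. ∎

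### B.2 The Pareto interval

*Proof of Corollary 3.1.* By Proposition 3.1, $b(\delta)=m_G$ for every $\delta$. For $\delta<1$, (2) shows that every specialist is a stakeholder, so $a(\delta)=\min_i m_{D_i}$. At $\delta=1$ the lower bound holds automatically. Theorem 2.1 now gives the stated set. Finally, for $0<\delta<1$, the investments $e_0(n\delta)$ and $e_i(1-\delta)$ and all the utilities in (2) are positive. ∎

### B.3 Exponents below two

Equations (2) and (3) hold for all exponents greater than 1. Let $n=1$ and $1<k_1<2$, and take $f=U_G$, so that $q_1>1$. The bracket in (3) is then negative at $\frac12$. As $c_0\to\infty$ we have $A\to0$ while $B_1$ stays fixed, so $f'(\frac12)<0$ for large $c_0$. But $f'(1)=(1+p)A>0$. Thus $f$ falls and later rises, and is not unimodal. If $1<k_0<2$, the same argument applies to $U_{D_1}$ with $c_1$ large. ∎

## C Section 4 Materials

*Proof of Theorem 4.1.* If $u'(\alpha_0)>0$, a small investment beats free-riding. The specialist therefore contributes if $u$ is positive somewhere, as it is when $u(\alpha_0)>0$, and otherwise abstains. If $u'(\alpha_0)<0$, then $u$ immediately falls below $u(\alpha_0)$ and, being unimodal, never rises again. Free-riding then beats every investment, and it beats abstaining exactly when $u(\alpha_0)>0$. ∎

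**A vanishing derivative.** Take $\delta_i=\frac12$, $\alpha_0=2$ and $r_i(\alpha)=\alpha$. With $z=\alpha-2$, let the cost be $z/2-z^2+z^3$, which is strictly increasing and vanishes at $z=0$. Then $u=1+z^2-z^3$ is strictly unimodal on $z\ge0$, with $u(\alpha_0)=1$ and $u'(\alpha_0)=0$. LKH's table predicts free-riding, but the optimal investment is $z=\frac23$.
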